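\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\MOIHT}{\texttt{MOIHT}}

\title{Multi-Objective Iterative Hard Thresholding on Strongly Convex Problems: Sharp Iteration Bounds for One, Two and More Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many iterations the Multi-Objective Iterative Hard Thresholding method of Lapucci and Mansueto needs to become $L$-stationary within a tolerance $\varepsilon$. We assume that the objectives are $\mu$-strongly convex with $\ell$-Lipschitz gradients. We fix the parameters $\mu<\ell<L$ and the cardinality bound $s\ge2$, and we take the worst case over all dimensions and all starting points with Pareto gap at most $\Delta$. The number of iterations is then $\Theta(\log(\Delta/\varepsilon))$ for one objective, $\Theta(\log^2(\Delta/\varepsilon))$ for two, and $\Theta(\Delta/\varepsilon)$ for three or more. Thus, from three objectives on, strong convexity does not improve the order of the bound that holds without any convexity. This is already true when every objective is a squared Euclidean distance, a class for which the worst case is $2\Delta/(3\varepsilon)$ up to one iteration. When $s$ and the number of objectives grow with the dimension $n$, we construct instances in this class, of polynomial encoding length for any fixed rational $L/\mu>1$, that require at least $2^{(n-1)/2}-1$ iterations.
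\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 90C26, 90C29, 90C60

\section{Introduction}

Descent methods for multi-objective optimization (MOO) decrease all the objectives at once and require no weights to be chosen in advance \cite{FS}. Their known worst-case rates closely follow the single-objective theory. This was shown for steepest descent in \cite{FVV} and for the proximal gradient method, with convex nonsmooth terms, in \cite{TFY}. In particular, the optimal value of the direction-finding subproblem comes within $\varepsilon$ of zero in $O(1/\varepsilon)$ iterations on nonconvex problems, and in $O(\log(1/\varepsilon))$ iterations on strongly convex ones. Neither the dimension nor the number of objectives enters these estimates.

A separate line of research deals with cardinality constraints. Here the basic algorithm is \textit{Iterative Hard Thresholding} (\texttt{IHT}), whose cluster points satisfy a condition called $L$-stationarity \cite{BE}. Under restricted strong convexity and smoothness, \texttt{IHT} approaches at a linear rate the best value attainable with a suitably smaller number of nonzero components \cite{JTK,LB}; an extension to support-preserving side constraints is given in \cite{VYG}. These results do not say how long the method keeps moving after that value is passed. For the $\ell_0$-penalized problem, Lu \cite{Lu} obtained an iteration bound by counting the support changes and using linear convergence between them. The constants in his bound depend on the threshold induced by the penalty and on a nondegeneracy margin of the instance.

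Lapucci and Mansueto \cite{LM} joined the two lines. They extended $L$-stationarity to cardinality-constrained MOO and introduced the \textit{Multi-Objective Iterative Hard Thresholding} (\MOIHT) algorithm. They proved that its cluster points are $L$-stationary, so that a stopping test with tolerance $\varepsilon$ is met after finitely many iterations. Their implementation solves a mixed-integer program at each iteration, which makes the number of iterations an important measure of cost. Their descent argument gives the bound $\Delta/\varepsilon$, where $\Delta$ bounds the initial Pareto gap. One may expect a logarithmic bound for strongly convex objectives, as in the two settings above. We are not aware of earlier work that addresses this question.

In this paper, we show that the answer depends on the number $m$ of objectives. Let the objectives be $\mu$-strongly convex with $\ell$-Lipschitz gradients, and fix $\mu<\ell<L$ and a cardinality bound $s\ge2$. The worst-case number of iterations, over all dimensions, is as follows.
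\begin{center}
\begin{tabular}{cccc}
\toprule
Objectives & $m=1$ & $m=2$ & $m\ge3$\\
\midrule
Iterations & $\Theta(\log(\Delta/\varepsilon))$ & $\Theta(\log^2(\Delta/\varepsilon))$ & $\Theta(\Delta/\varepsilon)$\\
\bottomrule
\end{tabular}
\end{center}
The bi-objective case, to which all the experiments of \cite{LM} belong, is therefore the last one with a dimension-free polylogarithmic bound. For $m\ge3$, the lower bound is attained by objectives of the form $\frac12\|x-c_j\|^2$, for any given $L>1$. On this class we also find the exact leading constant, and we show that the number of iterations can be exponential in the dimension if $m$ and $s$ grow with it. In all our examples, the subproblems are solved exactly and have unique solutions.

Some of our tools are borrowed. Counting support changes separately from the other iterations follows \cite{Lu}. Charging scales to the entries of the final iterate is inspired by the variable-fixing arguments of Tardos \cite{Tardos}. The examples rely on the classical exact penalty principle \cite{HM}. The exponential one is in the spirit of \cite{KM}, and it uses iterated reflections, as in the extended formulations of \cite{KP} and in the sawtooth representation of the square function in \cite{Yarotsky}.

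Section \ref{sec:prel} recalls the method and derives the bounds that follow from descent alone. In Section \ref{sec:upper}, we prove the upper bounds for one and two objectives. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} closes with some open questions.

\section{Preliminaries}
\label{sec:prel}

We study the problem
\begin{equation}
\label{eq:prob}
\min_{x\in\Omega}\;F(x)=(f_1(x),\ldots,f_m(x))^\top,\qquad \Omega=\{x\in\R^n\mid\|x\|_0\le s\},
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$ and $1\le s<n$. The following assumption is in force throughout.

\begin{assumption}
\label{ass}
Each $f_j$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient on $\R^n$. The parameter $L$ of the method satisfies $0<\mu\le\ell<L$.
\end{assumption}

For $x\in\Omega$, let
\begin{equation}
\label{eq:theta}
\theta_L(x)=\min_{z\in\Omega}\;\max_{j=1,\ldots,m}\nabla f_j(x)^\top(z-x)+\frac L2\|z-x\|^2\le0.
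\end{equation}
The point $x$ is \textit{$L$-stationary} if $\theta_L(x)=0$. Given $x_0\in\Omega$, \MOIHT{} takes as $x_{k+1}$ any minimizer in \eqref{eq:theta} at $x=x_k$. As proposed in \cite[Section 4.1]{LM}, it stops at the first index $N$ such that $\theta_L(x_N)>-\varepsilon$. We call $N$ the number of iterations.

We measure the quality of the starting point by the \textit{Pareto gap}
\[
u(x)=\sup_{y\in\Omega}\;\min_{j=1,\ldots,m}\left(f_j(x)-f_j(y)\right).
\]
This is the merit function of \cite{TFY}, written for problem \eqref{eq:prob}. It vanishes exactly at the weakly Pareto optimal points, and for $m=1$ it is the usual optimality gap.

\begin{definition}
Fix $s,\mu,\ell,L$ and let $\Delta\ge\varepsilon>0$. We denote by $\mathcal N_m(\Delta,\varepsilon)$ the supremum of $N$ over all $n>s$, all $F:\R^n\to\R^m$ satisfying Assumption \ref{ass}, all $x_0\in\Omega$ with $u(x_0)\le\Delta$ and all choices of the minimizers in \eqref{eq:theta}.
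\end{definition}

\begin{remark}
\label{rem:scaling}
Multiplying $F,\mu,\ell,L,\Delta,\varepsilon$ by the same positive number does not change the run. Moreover, replacing $F$ by $t^2F(\cdot/t)$ and $x_0$ by $tx_0$ preserves $\mu$ and $\ell$, multiplies the iterates by $t$, and multiplies the values of $\theta_L$ and $u$ by $t^2$. Hence $\mathcal N_m$ is a non-decreasing function of the ratio $\Delta/\varepsilon$.
\end{remark}

\medskip
\noindent\textbf{Additional notation:} The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$-th coordinate vector and $\one$ is a vector of ones. For an index set $K$, we write $\bar K$ for its complement and $x_K$ for the vector of $\R^n$ obtained from $x$ by setting to zero the entries outside $K$. A \textit{super support set} of $x\in\Omega$ is a set $J$ with $|J|=s$ and $x=x_J$. The Jacobian of $F$ is $F'$. Finally, we set
\[
\Lambda=1+\log_2\frac\Delta\varepsilon,\qquad d_k=x_{k+1}-x_k,\qquad \delta_k=-\theta_L(x_k)+\frac{L-\ell}2\|d_k\|^2\quad(k<N).
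\]

\subsection{Bounds from Sufficient Decrease}

The descent lemma and the definition of $x_{k+1}$ give, for all $j$ and all $k<N$,
\begin{equation}
\label{eq:descent}
f_j(x_k)-f_j(x_{k+1})\ge\delta_k\ge\varepsilon .
\end{equation}
The first part of the next result is the standard consequence of this inequality (compare \cite[Theorem 5.1]{TFY}) and does not use convexity.

\begin{proposition}
\label{prop:generic}
If $u(x_0)\le\Delta$, then $N\le\Delta/\varepsilon$. If, in addition, the objectives are quadratic functions with a common Hessian, then $N\le\frac{2\Delta}{3\varepsilon}+\frac13$.
\end{proposition}
\begin{proof}
Summing \eqref{eq:descent} gives $k\varepsilon\le\min_j(f_j(x_0)-f_j(x_k))\le\Delta$ for every iterate $x_k$, which proves the first claim.

Let now $Q$ be the common Hessian and $G=LI-Q\succ0$. The $j$-th function under the maximum in \eqref{eq:theta}, including the quadratic term, equals
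\[
\psi_j(x,z)=f_j(z)-f_j(x)+\tfrac12(z-x)^\top G(z-x).
\]
For $k+2\le N$, we have $\psi_j(x_k,x_{k+2})=\psi_j(x_k,x_{k+1})+\psi_j(x_{k+1},x_{k+2})+d_k^\top Gd_{k+1}$. Since $x_{k+2}\in\Omega$, it follows that
\[
\theta_L(x_k)\le\theta_L(x_k)+\theta_L(x_{k+1})+d_k^\top Gd_{k+1}.
\]
Thus $\varepsilon\le d_k^\top Gd_{k+1}\le\frac12(d_k^\top Gd_k+d_{k+1}^\top Gd_{k+1})$, and so $\sum_{k<N}d_k^\top Gd_k\ge(N-1)\varepsilon$. Iteration $k$ decreases every objective by at least $\varepsilon+\frac12d_k^\top Gd_k$. We conclude that $\Delta\ge N\varepsilon+\frac12(N-1)\varepsilon$.
\end{proof}

\section{Upper Bounds for One and Two Objectives}
\label{sec:upper}

In this section, we fix a run with $u(x_0)\le\Delta$ and, by Remark \ref{rem:scaling}, we assume $L=1$. We write $A\lesssim B$ if $A\le CB$, where $C$ is bounded by a fixed polynomial in $s$, $L/\mu$ and $L/(L-\ell)$. The symbol $O(B)$ denotes a quantity, or a vector of quantities, whose absolute value is $\lesssim B$. For example, $\|d_k\|^2\lesssim\delta_k$. We repeatedly use the fact that $W\lesssim A+\sqrt{AW}$ implies $W\lesssim A$.

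For $0\le k\le h\le N$, define
\[
E_k=\sum_{i=k}^{N-1}\delta_i,\qquad W(k,h)=E_k-E_h+\frac\mu2\|x_h-x_k\|^2 .
\]
By \eqref{eq:descent}, we have $E_0\le\Delta$. The same inequality and strong convexity give
\begin{equation}
\label{eq:slope}
\nabla f_j(x_k)^\top(x_h-x_k)\le-W(k,h)\qquad\text{for all }j.
\end{equation}
We will bound $W(k,h)$ by inserting suitable test points in the inequality
\begin{equation}
\label{eq:test}
-\delta_k\le\max_j\nabla f_j(x_k)^\top(z-x_k)+\frac12\|z-x_k\|^2\qquad(z\in\Omega,\ k<N).
\end{equation}

\subsection{Iterations That Share Most of Their Support}

The first lemma converts such bounds into iteration counts.

\begin{lemma}
\label{lem:count}
Let $\mathcal T\subseteq\{0,\ldots,N-1\}$ satisfy $E_k-E_h\le C(\delta_k+\delta_h)$ for all $k<h$ in $\mathcal T$. Then $|\mathcal T|\le(4C+1)\Lambda$.
\end{lemma}
\begin{proof}
All the $\delta_k$ lie in $[\varepsilon,\Delta]$, which is covered by at most $\Lambda$ intervals of the form $[a,2a)$. Suppose that $r\ge2$ elements of $\mathcal T$ have their $\delta$-value in $[a,2a)$, and let $k$ and $h$ be the first and the last of them. Then $(r-1)a\le E_k-E_h\le4Ca$.
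\end{proof}

Choose arbitrarily a super support set $J_k$ for each iterate $x_k$. We call $k<N$ a \textit{switch} if $J_{k+1}\ne J_k$.

\begin{lemma}
\label{lem:same}
Let $m$ be arbitrary. If $k<h$ and $J_k=J_h$, then $W(k,h)\le4\delta_k/\mu$. Consequently, for each set $J$, the number of $k<N$ with $J_k=J$ is $O(\Lambda)$.
\end{lemma}
\begin{proof}
Let $W=W(k,h)$ and $\alpha=\mu/2$. The point $z=x_k+\alpha(x_h-x_k)$ is feasible, so \eqref{eq:slope} and \eqref{eq:test} give $-\delta_k\le-\alpha W+\alpha^2W/\mu=-\mu W/4$. The second claim follows from Lemma \ref{lem:count}.
\end{proof}

\begin{remark}
\label{rem:fixedn}
Lemma \ref{lem:same} implies $N\lesssim\binom ns\Lambda$ for every $m$. Hence the dimension must grow in any example with more than logarithmically many iterations.
\end{remark}

From now on in this section, $m\in\{1,2\}$.

\begin{definition}
If $m=1$, every $k<N$ is \textit{marked}, and its \textit{core} is $K_k=J_k$. If $m=2$, the \textit{marked} iterations are the switches. For each of them, we choose $i_k\in J_k\setminus J_{k+1}$ and define the \textit{core} $K_k=J_k\setminus\{i_k\}$.
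\end{definition}

In both cases, a marked iteration satisfies $|K_k|=s-m+1$. The vector $(x_k)_{\bar K_k}$ has at most one nonzero entry, and this entry vanishes in $x_{k+1}$. Therefore
\begin{equation}
\label{eq:tail}
\|(x_k)_{\bar K_k}\|\le\|d_k\|\lesssim\sqrt{\delta_k}.
\end{equation}

\begin{lemma}
\label{lem:core}
For each set $K$, the number of marked iterations with core $K$ is $O(\Lambda)$.
\end{lemma}
\begin{proof}
For $m=1$, this is Lemma \ref{lem:same}, so let $m=2$. To each switch $k$ with core $K$ we associate the vector $F'(x_k)(x_k)_{\bar K}\in\R^2$. We divide these switches into two classes, according to which component of this vector is larger. By symmetry, it is enough to treat the class in which the first component is at least the second. By Lemma \ref{lem:count}, it then suffices to prove $W(k,h)\lesssim\delta_k+\delta_h$ for $k<h$ in this class.

Write $x=x_k$, $y=x_h$, $W=W(k,h)$, $\delta=\delta_k+\delta_h$ and $\eta=\delta+\sqrt{\delta W}$. Our goal is $W\lesssim\eta$. Recall that $\|y-x\|\lesssim\sqrt W$ and $\|x_{\bar K}\|+\|y_{\bar K}\|\lesssim\sqrt\delta$. Set
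\[
b=F'(x)x_{\bar K},\qquad b'=F'(y)y_{\bar K},\qquad v=F'(x)(y_K-x_K),\qquad D=\|y_K-x_K\| .
\]
By the choice of the class, $\beta=b_1-b_2$ and $\beta'=b_1'-b_2'$ are non-negative. Lipschitz continuity gives $F'(x)y_{\bar K}=b'+O(\eta)$. Hence \eqref{eq:slope} reads, componentwise,
\begin{equation}
\label{eq:c1}
v+b'-b\le-W\one+O(\eta).
\end{equation}

For $\lambda\in[0,1]$, let $f^\lambda=\lambda f_1+(1-\lambda)f_2$ and, for $c\in\R^2$, let $c(\lambda)=\lambda c_1+(1-\lambda)c_2$. By the minimax theorem, the minimum of the right-hand side of \eqref{eq:test} over the vectors $z$ supported in $J_k$ is $-\frac12\min_\lambda\|(\nabla f^\lambda(x))_{J_k}\|^2$. The same holds at $y$. Thus there are $\lambda,\lambda'\in[0,1]$ with
\[
\|(\nabla f^\lambda(x))_{J_k}\|^2\le2\delta_k,\qquad\|(\nabla f^{\lambda'}(y))_{J_h}\|^2\le2\delta_h .
\]
Since $K\subseteq J_k\cap J_h$, we obtain
\begin{equation}
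\label{eq:c2}
b(\lambda)=O(\eta),\quad v(\lambda)=O(\eta),\quad b'(\lambda')=O(\eta),\quad\nabla f^{\lambda'}(y)^\top(y_K-x_K)=O(\eta).
\end{equation}
Strong convexity gives $(\nabla f^{\lambda'}(y)-\nabla f^{\lambda'}(x))^\top(y-x)\ge\mu D^2$, and the coordinates outside $K$ contribute $O(\eta)$ to this product. Hence $v(\lambda')\le-\mu D^2+O(\eta)$. Taking $z=y$ in \eqref{eq:test} gives $W\le\frac12D^2+O(\eta)$, so that
\begin{equation}
\label{eq:c3}
v(\lambda')\le-2\mu W+O(\eta).
\end{equation}

We may assume that $W\ge C\eta$ for a sufficiently large constant $C$ of the allowed type, since otherwise there is nothing to prove. Then \eqref{eq:c1} and \eqref{eq:c2} give $b'(\lambda)\le-W+O(\eta)<b'(\lambda')$. As $b'(\lambda')-b'(\lambda)=(\lambda'-\lambda)\beta'$ and $\beta'\ge0$, we deduce $\beta'>0$ and $\lambda'>\lambda$. By \eqref{eq:c2} and \eqref{eq:c3}, we also have $v(\lambda')<v(\lambda)$. The affine function $v(\cdot)$ is therefore decreasing, and $v_2=v(0)\ge v(\lambda)=O(\eta)$. The second component of \eqref{eq:c1} now yields $b_2'\le b_2$.

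We claim that $\gamma=\min\{1,\beta/\beta'\}$ satisfies
\begin{equation}
\label{eq:c4}
\gamma b'-b\le O(\eta).
\end{equation}
If $\beta\ge\beta'$, then $b_2'\le b_2$ and $b_1'=b_2'+\beta'\le b_2+\beta=b_1$. If $\beta<\beta'$, the two components of $\gamma b'-b$ coincide. Their common value is
\[
\gamma b'(\lambda')-b(\lambda')\le\gamma b'(\lambda')-b(\lambda)=O(\eta),
\]
where we used $\beta\ge0$ and $\lambda'>\lambda$. This proves \eqref{eq:c4}.

Finally, let $\alpha=\mu/2$ and $z=x_K+\alpha(y_K-x_K)+(\alpha+(1-\alpha)\gamma)y_{\bar K}$. This point is supported in $J_h$. By \eqref{eq:c1} and \eqref{eq:c4},
\[
F'(x)(z-x)=\alpha(v+b'-b)+(1-\alpha)(\gamma b'-b)+O(\eta)\le-\alpha W\one+O(\eta).
\]
Moreover, $\frac12\|z-x\|^2\le\frac12\alpha^2D^2+O(\delta)\le\frac12\alpha W+O(\eta)$. Inequality \eqref{eq:test} gives $W\lesssim\eta$.
\end{proof}

\subsection{Complexity Analysis}

It remains to control the changes of the core. For a marked $k$ with $K_k\neq\emptyset$, let
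\[
\rho_k=\min_{i\in K_k}|(x_k)_i|,\qquad\sigma_k=\|(x_N)_{\bar K_k}\| .
\]

\begin{lemma}
\label{lem:gap}
If $k$ is marked and $K_k\ne\emptyset$, then
\[
W(k,N)\lesssim\delta_k+\rho_k\big(\sqrt{\delta_k}+\sigma_k\big)\qquad\text{and}\qquad W(k,N)\lesssim\delta_k+\rho_k^2 .
\]
\end{lemma}
\begin{proof}
We omit the index $k$, and we write $y=x_N$, $W=W(k,N)$, $D=\|y-x\|$ and $\xi=\|x_{\bar K}\|=\|x_{\bar K}\|_1$. Note that $\xi\lesssim\sqrt\delta$ and
\begin{equation}
\label{eq:sigma}
\sigma\le\xi+D\lesssim\sqrt\delta+\sqrt W.
\end{equation}

We first define a linear map $\Pi$. If $m=2$ and $a=\nabla f_1(x)-\nabla f_2(x)$ is nonzero, we choose $i_0$ with $|a_{i_0}|=\|a\|_\infty$ and set $\Pi r=(a^\top r/a_{i_0})e_{i_0}$. Otherwise, we set $\Pi=0$. In all cases, $\|\Pi r\|_0\le m-1$ and $\|r-\Pi r\|\le2\|r\|_1$. Moreover, $\nabla f_j(x)^\top(r-\Pi r)$ does not depend on $j$, so it equals $g^\top r$ for some vector $g$. Let $\Gamma=\|g\|_\infty=|g_{i_1}|$.

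To bound $\Gamma$, choose $i_2\in K$ with $|x_{i_2}|=\rho$ and set
\[
r=x_{i_2}e_{i_2}+x_{\bar K}+\tfrac18g_{i_1}e_{i_1},\qquad z=x-(r-\Pi r).
\]
Then $\|z\|_0\le(|K|-1)+1+(m-1)=s$. Inequality \eqref{eq:test} gives
\[
-\delta\le-\frac{\Gamma^2}8+\Gamma(\rho+\xi)+2\Big(\frac\Gamma8+\rho+\xi\Big)^2\le-\frac{\Gamma^2}{16}+\Gamma(\rho+\xi)+4(\rho+\xi)^2 .
\]
Hence $\Gamma\lesssim\sqrt\delta+\rho$.

Next, let $\alpha=\mu/(68s)$ and set instead
\[
r=(1-\alpha)x_{\bar K}+\alpha y_{\bar K},\qquad z=x+\alpha(y-x)-(r-\Pi r).
\]
Now $\|z\|_0\le|K|+m-1=s$ and $\|r\|_1\le\xi+\alpha\sqrt s\,\sigma$. Using \eqref{eq:slope}, \eqref{eq:test} and $\sigma\le\xi+D$, we get
\[
-\delta\le-\alpha W+\Gamma\|r\|_1+\alpha^2D^2+4\|r\|_1^2\le-\alpha W+\Gamma\|r\|_1+17s\alpha^2D^2+9\xi^2 .
\]
Since $17s\alpha^2D^2\le\alpha W/2$, it follows that $W\lesssim\delta+(\sqrt\delta+\rho)(\sqrt\delta+\sigma)$. By \eqref{eq:sigma}, we have $\sqrt\delta\,\sigma\lesssim\delta+\sqrt{\delta W}$, and absorbing this term gives the first claim. Applying \eqref{eq:sigma} once more gives the second.
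\end{proof}

We can now prove the main result of the section.

\begin{proposition}
\label{prop:upper}
Let Assumption \ref{ass} hold, and let $u(x_0)\le\Delta$ and $\Delta\ge\varepsilon$. There is a constant $C$, bounded by a polynomial in $s$, $L/\mu$ and $L/(L-\ell)$ and independent of $n$, such that:
\begin{enumerate}
\item if $m=1$, then $N\le C\Lambda$;
\item if $m=2$, then there are at most $C\Lambda$ switches, and $N\le C\Lambda^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:same}, both claims follow once we show that there are $O(\Lambda)$ marked iterations. If $m=2$ and $s=1$, all cores are empty and Lemma \ref{lem:core} suffices. We thus assume that the cores are non-empty.

List the marked iterations in increasing order, and divide the list into \textit{blocks}, i.e., maximal runs with the same core. By Lemma \ref{lem:core}, each block has $O(\Lambda)$ elements, so we can disregard the final block. We call the last element of any other block its \textit{exit}.

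Let $t$ be an exit, let $t^+$ be the next marked iteration, and put $\tilde\delta_t=\delta_t+\delta_{t+1}+\delta_{t^+}$. We have $J_{t+1}=J_{t^+}$, so Lemma \ref{lem:same} gives $\|x_{t^+}-x_{t+1}\|^2\lesssim\delta_{t+1}$. The cores $K_t$ and $K_{t^+}$ are distinct and have the same size, so there is $i\in K_t\setminus K_{t^+}$. By \eqref{eq:tail} at $t^+$,
\[
\rho_t\le|(x_t)_i|\le\|d_t\|+\|x_{t^+}-x_{t+1}\|+|(x_{t^+})_i|\lesssim\tilde\delta_t^{1/2}.
\]
The second estimate of Lemma \ref{lem:gap} now shows that every exit satisfies
\begin{equation}
\label{eq:exit}
E_t+\rho_t^2+\|x_N-x_t\|^2\lesssim\tilde\delta_t\le3E_t .
\end{equation}

Consider any $k$ in the block with exit $t$, and let $W=W(k,N)$. We have $K_k=K_t$ and $E_t\le E_k\le W$. By \eqref{eq:exit},
\[
\rho_k\le\rho_t+\|x_t-x_N\|+\|x_N-x_k\|\lesssim\sqrt W .
\]
The first estimate of Lemma \ref{lem:gap} then gives $W\lesssim\delta_k+\sqrt W(\sqrt{\delta_k}+\sigma_k)$, and therefore
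\begin{equation}
\label{eq:dich}
E_k\le W\lesssim\delta_k+\sigma_k^2 .
\end{equation}
The iterations $k$ with $\delta_k\ge\sigma_k^2$ satisfy $E_k\lesssim\delta_k$. By Lemma \ref{lem:count}, there are $O(\Lambda)$ of them in total.

Suppose instead that $\delta_k<\sigma_k^2$. Then \eqref{eq:dich} gives $E_t\lesssim\sigma_k^2$. On the other hand, \eqref{eq:tail} and \eqref{eq:exit} give
\[
\sigma_k\le\|(x_t)_{\bar K_t}\|+\|x_N-x_t\|\lesssim\sqrt{E_t}.
\]
Let $a$ be the largest squared entry of $(x_N)_{\bar K_k}$. Since $\sigma_k^2/s\le a\le\sigma_k^2$, we obtain
\begin{equation}
\label{eq:window}
a\lesssim E_t\lesssim a .
\end{equation}
The number $a$ is the square of a nonzero entry of $x_N$, so it can take at most $s$ values. Fix one of them. By \eqref{eq:exit}, each exit satisfying \eqref{eq:window} has $a\lesssim\tilde\delta_t$. The maps $t\mapsto t+1$ and $t\mapsto t^+$ are injective, so the sum of $\tilde\delta_t$ over these exits is at most $3E_{t_0}\lesssim a$, where $t_0$ is the first of them. Hence there are $O(1)$ such exits.

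The marked iterations with $\delta_k<\sigma_k^2$ thus lie in $O(1)$ blocks, each of size $O(\Lambda)$. This completes the proof.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In this section, we show that Propositions \ref{prop:generic} and \ref{prop:upper} have the right order. All the examples come from one reduction, which we describe first.

\subsection{Additional Objectives as Linear Constraints}

If several objectives differ by steep linear terms that sum to zero, a common descent step is forced to keep those terms constant. Moreover, a variable that is far from zero cannot leave the support. These two observations allow us to work with the following single-objective model.

Let $q$ be a quadratic function of $y=(w,z)\in\R\times\R^\nu$ whose Hessian $Q$ satisfies $\mu I\preceq Q\preceq\ell I$. Given a matrix $A$ with $r\ge1$ rows, a vector $b$ and an integer $1\le p<\nu$, define
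\[
X=\{y=(w,z)\mid Ay=b,\ \|z\|_0\le p\},\qquad\psi(y,y')=\nabla q(y)^\top(y'-y)+\frac L2\|y'-y\|^2 .
\]

\begin{lemma}
\label{lem:reduction}
Let $y_0,\ldots,y_N\in X$ be such that, for each $k<N$, the point $y_{k+1}$ is the unique minimizer of $\psi(y_k,\cdot)$ over $X$. Let $m\ge r+1$ and $s\ge p+1$. Then there are quadratic objectives $f_1,\ldots,f_m$ on $\R^n$, with $n=\nu+s-p$, and a point $x_0\in\Omega$ with the following properties.
\begin{enumerate}
\item All the objectives have the Hessian $\operatorname{diag}(\mu I_{s-p-1},Q)$.
\item The first $N$ steps of \MOIHT{} are uniquely determined, the last $\nu$ entries of $x_k$ are those of $y_k$, and $\theta_L(x_k)=\psi(y_k,y_{k+1})$ for $k<N$.
\item $u(x_0)=q(y_0)-\min_Xq$.
\item If $m=r+1$, $s=p+1$ and $q,A,b,y_0,\mu,L$ are rational, then $F$ and $x_0$ can be taken rational, with encoding length polynomial in that of these data.
\end{enumerate}
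\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

When $\mu=1$ and $Q=I$, the objectives have the form $\frac12\|x-c_j\|^2$ up to additive constants, which play no role. In that case,
\begin{equation}
\label{eq:iso}
\psi(y,y')=q(y')-q(y)+\frac H2\|y'-y\|^2,\qquad H=L-1>0 .
\end{equation}

\subsection{Three or More Objectives}

With two constraints, a single small entry of $z$ can fix the value of $w$ and assign an arbitrary cost to that value. The convexity of $q$ then has no effect on the run.

\begin{proposition}
\label{prop:three}
Let $m\ge3$, $s\ge2$, $L>\mu>0$ and $\Delta\ge\varepsilon>0$. There are objectives $f_j(x)=\frac\mu2\|x-c_j\|^2$ and a starting point with $u(x_0)\le\Delta$ for which \MOIHT{} performs at least $\frac{2\Delta}{3\varepsilon}-1$ iterations.
\end{proposition}
\begin{proof}
By Remark \ref{rem:scaling}, we can assume $\mu=1$. Let $N$ be the largest integer smaller than $2\Delta/(3\varepsilon)$. There is nothing to prove if $N=0$. Otherwise, let $0<\tau<1/2$, take $z=(z_0,\ldots,z_N)$ and $p=1$, and impose the two constraints
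\[
\sum_{i=0}^Nz_i=\tau,\qquad\sum_{i=0}^Ni\,z_i=\tau w .
\]
Then $X$ consists of the points $y_i=(i,\tau e_i)$, $i=0,\ldots,N$. Let $q(y)=\frac12\|y\|^2+\sum_i\gamma_iz_i$, where the $\gamma_i$ are chosen so that
\[
q(y_i)=-H\left(\tfrac32-\tau^2\right)i .
\]
For $h\ne0$, formula \eqref{eq:iso} gives
\[
\psi(y_k,y_{k+h})=H\left(\tfrac12h^2-\left(\tfrac32-\tau^2\right)h+\tau^2\right).
\]
The vertex of this parabola lies in $(1,\frac32)$, so its unique integer minimizer is $h=1$. The corresponding value is $-H(1-2\tau^2)$, which is smaller than $\psi(y_k,y_k)=0$. Lemma \ref{lem:reduction} thus provides an instance with
\[
\theta_L(x_k)=-H(1-2\tau^2)\quad(k<N),\qquad u(x_0)=H\left(\tfrac32-\tau^2\right)N .
\]
We rescale it as in Remark \ref{rem:scaling}, so that $\theta_L(x_k)=-\varepsilon$ for $k<N$. The rescaled gap tends to $\frac32N\varepsilon<\Delta$ as $\tau\to0$. Any sufficiently small $\tau$ therefore gives the claim.
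\end{proof}

Together with Proposition \ref{prop:generic}, this shows that for $m\ge3$ and $s\ge2$ the worst case over squared-distance objectives differs from $2\Delta/(3\varepsilon)$ by at most one.

\begin{remark}
The instance depends on $L$, which may be arbitrarily close to $\mu$. In particular, the result covers the setting $\mu=\ell=1$, $L=1.1$ of the well-conditioned tests in \cite{LM}, with one more objective than is used there. At the excluded value $L=\mu$, the model in \eqref{eq:theta} would be exact for these objectives, and $x_1$ would already be weakly Pareto optimal.
\end{remark}

\subsection{Two Objectives}

With one constraint, we can force the size of one entry to run through $T$ geometrically decreasing values. We delay each of these switches until the variable $w$ has made $T$ gradient steps.

\begin{proposition}
\label{prop:two}
Let $s\ge2$ and $0<\mu<\ell<L$. There is a constant $C$, depending only on $\mu/L$ and $\ell/L$, with the following property. For every integer $T\ge2$, if $\Delta/\varepsilon\ge e^{CT}$, then $\mathcal N_2(\Delta,\varepsilon)\ge T^2$. The bound is attained by quadratic objectives, in a run with at least $T$ switches.
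\end{proposition}
\begin{proof}
Assume $L=1$ and set
\[
\bar\mu=\frac{\mu+\ell}2,\qquad\chi=\frac{\ell-\mu}8,\qquad\tau=\frac\chi4,\qquad\gamma=\tau^T\sqrt{\frac{\bar\mu}{2(T+1)}} .
\]
Note that $\tau<1/32$ and $1-\bar\mu>4\chi$. Take $z=(z_0,\ldots,z_T)$, $p=1$, the single constraint $\sum_i\tau^{-i}z_i=1$, and
\[
q(w,z)=\frac{\bar\mu}2\left(w^2+\|z\|^2\right)-\chi\sum_{i=0}^{T-1}z_iz_{i+1}+\gamma w\sum_{i=0}^Tz_i+\sum_{i=0}^T\tau^{-i}\left(C_i-\tfrac12\tau^{2i}\right)z_i ,
\]
with constants $C_i$ to be chosen below. The Hessian differs from $\bar\mu I$ by a matrix of norm at most $2\chi+\gamma\sqrt{T+1}\le3\chi$, so its eigenvalues lie in $[\mu,\ell]$.

The set $X$ consists of the points $(w,\tau^ie_i)$ with $w\in\R$. For $y=(w,\tau^ie_i)$ and $y'=(w',\tau^he_h)$, a direct computation gives
\begin{equation}
\label{eq:sep}
\psi(y,y')=(\bar\mu w+\gamma\tau^i)(w'-w)+\tfrac12(w'-w)^2+B_{ih}(w).
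\end{equation}
Here $B_{ii}=0$ and, for $h\ne i$,
\[
B_{ih}(w)=C_h-C_i+(1-\bar\mu)\tau^{2i}-\chi\tau^{i+h}\,[\,|h-i|=1\,]+\gamma w(\tau^h-\tau^i),
\]
where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise. Thus $w'$ and $h$ can be optimized separately.

We now define the intended run. For $0\le k\le T^2$, let $i(k)=\lfloor k/T\rfloor$ and $y_k=(w_k,\tau^{i(k)}e_{i(k)})$, where
\[
w_0=-2\gamma/\bar\mu,\qquad w_{k+1}=(1-\bar\mu)w_k-\gamma\tau^{i(k)} .
\]
By \eqref{eq:sep}, $w_{k+1}$ is the unique optimal value of $w'$ at $y_k$. The numbers $w_i^*=-\gamma\tau^i/\bar\mu$ increase with $i$, and
\begin{equation}
\label{eq:contract}
w_{i(k)}^*-w_{k+1}=(1-\bar\mu)\left(w_{i(k)}^*-w_k\right).
\end{equation}
By induction, $w_k<w_{i(k)}^*<0$ and the sequence $\{w_k\}$ is strictly increasing. In particular, $|w_k|\le2\gamma/\bar\mu$.

For $i<T$, choose $\hat w_i$ strictly between $w_{(i+1)T-2}$ and $w_{(i+1)T-1}$. Put $\omega=1-\bar\mu-\chi\tau\in(3\chi,1)$, and define the constants by $C_T=0$ and
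\[
C_i-C_{i+1}=\omega\tau^{2i}+\gamma\hat w_i(\tau^{i+1}-\tau^i).
\]
Then $B_{i,i+1}(w)=\gamma(\hat w_i-w)(\tau^i-\tau^{i+1})$. Among the $T$ indices $k$ with $i(k)=i$, the value $B_{i,i+1}(w_k)$ is positive for the first $T-1$ and negative for the last.

It remains to check that $B_{ih}(w_k)>0$ for $i<T$ and $h\notin\{i,i+1\}$. After expanding $C_h-C_i$, the expression for $B_{ih}(w_k)$ has at most $T+1$ terms containing $\gamma$. Their total absolute value is at most $2(T+1)\gamma^2/\bar\mu=\tau^{2T}$. If $h\ge i+2$, the other terms sum to
\[
\chi\tau^{2i+1}-\omega\sum_{j=i+1}^{h-1}\tau^{2j}\ge4\tau^{2i+2}-2\tau^{2i+2}\ge2\tau^{2T}.
\]
If $h<i$, they sum to at least
\[
\omega\tau^{2h}-\chi\tau^{i+h}+(1-\bar\mu)\tau^{2i}\ge4\chi\tau^{2i}\ge2\tau^{2T}.
\]
Hence $y_{k+1}$ is the unique minimizer of $\psi(y_k,\cdot)$ over $X$ for all $k<T^2$, and Lemma \ref{lem:reduction} applies with $m=2$.

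Finally, we estimate the tolerance and the gap. We have $w_0^*-w_0=\gamma/\bar\mu$ and, for $i\ge1$, $w_i^*-w_{iT}\ge w_i^*-w_{i-1}^*\ge\gamma\tau^i/\bar\mu$. By \eqref{eq:sep} and \eqref{eq:contract}, for all $k<T^2$,
\[
\theta_L(x_k)\le-\tfrac12\bar\mu^2\left(w_{i(k)}^*-w_k\right)^2\le-\tfrac12(1-\bar\mu)^{2T}\gamma^2\tau^{2T}=:-\varepsilon_T .
\]
On $X$, we have $q=\frac{\bar\mu}2w^2+\gamma\tau^iw+C_i-\frac12(1-\bar\mu)\tau^{2i}$, and $|C_i|\le2$. Thus $q(y_0)\le2$ and $\min_Xq\ge-3$, so that $u(x_0)\le5$. Since $5/\varepsilon_T\le e^{CT}$ for a suitable $C$, the claim follows from Remark \ref{rem:scaling}.
\end{proof}

We can now collect the three regimes.

\begin{corollary}
\label{cor:main}
Fix $s\ge2$ and $0<\mu<\ell<L$. As $\Delta/\varepsilon\to\infty$,
\[
\mathcal N_1(\Delta,\varepsilon)=\Theta\Big(\log\frac\Delta\varepsilon\Big),\qquad\mathcal N_2(\Delta,\varepsilon)=\Theta\Big(\log^2\frac\Delta\varepsilon\Big).
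\]
For every $m\ge3$ and all $\Delta\ge\varepsilon$,
\[
\frac{2\Delta}{3\varepsilon}-1\le\mathcal N_m(\Delta,\varepsilon)\le\frac\Delta\varepsilon .
\]
\end{corollary}
\begin{proof}
By Propositions \ref{prop:generic}--\ref{prop:two}, only the lower bound for $m=1$ is missing. Take $f_1(x)=\frac\mu2\|x\|^2$ and $x_0\in\Omega$ with $f_1(x_0)=\Delta$. Then $x_k=(1-\mu/L)^kx_0$ and $\theta_L(x_k)=-\frac\mu L(1-\mu/L)^{2k}\Delta$, which gives the claim.
\end{proof}

\subsection{Exponentially Long Runs}

In Proposition \ref{prop:three}, each iteration uses a new variable. With more constraints, the possible values of $w$ can instead be encoded in binary. The difficulty is to cancel the term $\frac12w^2$ by an affine function of the encoding. Reflections make this possible, because they preserve squares.

\begin{proposition}
\label{prop:exp}
Let $L>1$ and let $p\ge1$ be an integer. Set $n=2p+1$, $s=p+1$ and $m=p+2$. There are objectives $f_j(x)=\frac12\|x-c_j\|^2$ and a point $x_0\in\Omega$ such that the iterates $x_0,\ldots,x_{2^p-1}$ of \MOIHT{} are uniquely determined, have distinct supports, and satisfy $\theta_L(x_k)\le-(L-1)$ for $k<2^p-1$. Thus, for every $\varepsilon\le L-1$, the method performs at least $2^{(n-1)/2}-1$ iterations. For fixed rational $L$, the data can be taken rational, with encoding length polynomial in $n$.
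\end{proposition}
\begin{proof}
Write $z=\tau\zeta$, where $\zeta=(\zeta_1^+,\zeta_1^-,\ldots,\zeta_p^+,\zeta_p^-)$ and $\tau>0$ will be small. Put $t_0=0$ and $t_i=\zeta_i^+-\zeta_i^-$. We define $X$ by $\|\zeta\|_0\le p$ and the $p+1$ linear constraints
\[
\zeta_i^++\zeta_i^-=t_{i-1}+2^{i-1}\quad(i=1,\ldots,p),\qquad w=t_p .
\]
The function $g(\zeta)=\sum_{i=1}^p(2^it_{i-1}+4^{i-1})$ is affine. On $X$, a telescoping sum gives
\begin{equation}
\label{eq:pi}
w^2-g(\zeta)=\pi(\zeta):=\sum_{i=1}^p\left(t_i^2-(t_{i-1}+2^{i-1})^2\right).
\end{equation}

We first describe $X$. Call the pair $(\zeta_i^+,\zeta_i^-)$ \textit{empty}, \textit{single} or \textit{double} if it has $0$, $1$ or $2$ nonzero entries. If pair $i$ is not double, then
\begin{equation}
\label{eq:reflect}
t_i=\pm(t_{i-1}+2^{i-1}).
\end{equation}
Call an index $i\in\{0,\ldots,p\}$ \textit{outer} if $|t_i|\ge2^i$. The index $0$ is not outer. By \eqref{eq:reflect}, each maximal run of consecutive outer indices begins with a double pair. If pair $i$ is empty, then $t_{i-1}=-2^{i-1}$ and $t_i=0$, so $i$ immediately follows such a run. Hence
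\[
\#\{\text{empty pairs}\}\le\#\{\text{runs}\}\le\#\{\text{double pairs}\}\le\#\{\text{empty pairs}\},
\]
where the last inequality is the condition $\|\zeta\|_0\le p$. Equality must hold throughout. The double pairs are therefore exactly the first indices of the runs, and every run is followed by an empty pair.

This has two consequences. First, we can solve \eqref{eq:reflect} backward inside each run, starting from the value $t_{i-1}=-2^{i-1}$ at its end, and forward outside the runs. It follows that all the $t_i$ are integers in $[-2^p,2^p]$, so $X$ is finite. Second, a double pair has $|t_i|\ge2^i>|t_{i-1}+2^{i-1}|$, so its term in \eqref{eq:pi} is positive, while all other terms vanish. Thus $\pi(\zeta)$ is a non-negative integer, and it is zero exactly when all pairs are single.

If all pairs are single, an induction on \eqref{eq:reflect} shows that the $2^p$ sign choices give each odd integer in $(-2^p,2^p)$ exactly once as the value of $w$. For $0\le k\le2^p-1$, let $y_k$ be the point of this kind with $w=w_k:=-2^p+1+2k$. These points have distinct supports in $z$. Define
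\[
q(w,z)=\tfrac12w^2+\tfrac12\|z\|^2-\tfrac12g(z/\tau)-2Hw .
\]
By \eqref{eq:iso} and \eqref{eq:pi}, for $y=(w,\tau\zeta)\in X$ we have
\[
\psi(y_k,y)=\tfrac12\pi(\zeta)+\tfrac H2(w-w_k-2)^2-2H+\tau^2R_k(\zeta),
\]
where $|R_k(\zeta)|\le CLp4^p$ for an absolute constant $C$. For $k<2^p-1$, the sum of the first two terms vanishes at $y_{k+1}$ and is at least $\frac12\min\{1,H\}$ at every other point of $X$.

Let $\tau$ be the largest power of $\frac12$ with $CLp4^p\tau^2<\frac14\min\{1,H\}$. Then $y_{k+1}$ is the unique minimizer, and $\psi(y_k,y_{k+1})\le-H$. For fixed $L$, the number $\tau$ has $O(p)$ bits. Lemma \ref{lem:reduction}, with $r=p+1$ and $\nu=2p$, gives all the claims.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have determined how far the finite-termination guarantee of \cite{LM} for \MOIHT{} can be strengthened on smooth, strongly convex problems, uniformly in the dimension. With two objectives, the method switches support $O(\log(\Delta/\varepsilon))$ times and stops after $O(\log^2(\Delta/\varepsilon))$ iterations. Both orders are attained when $s\ge2$ and $\mu<\ell$. With three or more objectives and $s\ge2$, the elementary bound $\Delta/\varepsilon$ cannot be reduced below $2\Delta/(3\varepsilon)-1$, even for perfectly conditioned quadratics.

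The lower bounds concern \MOIHT{} with a fixed parameter $L$, and they rely on objectives with large, strongly conflicting gradients. They leave open the behavior of the method on random instances and that of variants that adapt $L$. It also remains to find the exact dependence on $n$ for a fixed number $m\ge3$ of objectives, since our exponential example lets $m$ grow with the dimension.

\appendix

\section{Proof of Lemma \ref{lem:reduction}}
\label{app}

\begin{proof}
We first replace $w$ by a vector of $\R^{s-p}$. Each of the $s-p-1$ new variables enters $q$ through $\mu/2$ times its square, does not enter the constraints, and is zero in every $y_k$. This preserves the hypothesis and the quantities $\psi(y_k,y_{k+1})$ and $q(y_0)-\min_Xq$.

Let $\Phi$ be the finite family formed by $q-q(y_0)$ and the functions $\psi(y_k,\cdot)$, $k<N$. Each $\varphi\in\Phi$ is a strongly convex quadratic that vanishes at some point of $X$. Choose $R$ so that all the sets $\{\varphi\le0\}$ lie in the ball $\mathcal B=\{y\mid\|y\|<R\}$. We use the change of variables $x=(w+R\one,z)$, and we denote by $\Omega'$ the set $\Omega$ in the variables $y$. The set $Z=\{(w,z)\mid\|z\|_0\le p\}$ is contained in $\Omega'$. On $\mathcal B$, the vector $w+R\one$ has no zero entries, so $\Omega'\cap\mathcal B=Z\cap\mathcal B$.

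Let $a_1^\top,\ldots,a_r^\top$ be the rows of $A$. Put $a_{r+1}=-\sum_{j\le r}a_j$, and $a_j=0$ for $j>r+1$. For a parameter $M>0$, define
\[
f_j=q(y)+Ma_j^\top y,\qquad P(y)=\max_{j=1,\ldots,m}a_j^\top(y-y_0).
\]
The numbers $a_j^\top(y-y_0)$, $j\le r+1$, sum to zero. Hence $P(y)\ge\|Ay-b\|_\infty/r$, and $P=0$ on $X$. Since $Ay_k=Ay_0$, subproblem \eqref{eq:theta} at $y_k$ consists in minimizing $\psi(y_k,\cdot)+MP$ over $\Omega'$. Similarly, $-u(x_0)$ is the minimum of $q-q(y_0)+MP$ over $\Omega'$. Properties 1--3 thus follow if we show that, for $M$ large and all $\varphi\in\Phi$, every minimizer $y$ of $\varphi+MP$ over $\Omega'$ belongs to $X$.

Such a minimizer satisfies $\varphi(y)+MP(y)\le0$, so $y\in Z\cap\mathcal B$. It therefore lies in one of the finitely many coordinate subspaces $S$ whose union is $Z$. There are two cases.
\begin{itemize}
\item If $S\cap X=\emptyset$, then $b$ has positive distance from the subspace $AS$, and $P$ has a positive lower bound on $S$. Since $\varphi$ is bounded below, the inequality $\varphi(y)+MP(y)\le0$ is impossible for $M$ large.
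\item If $S\cap X\ne\emptyset$, let $\hat y$ be the projection of $y$ onto the affine space $S\cap X$. Then $\|\hat y-y\|\le\|A_S^+\|\,\|Ay-b\|$, where $A_S^+$ is the pseudoinverse of the restriction of $A$ to $S$. Since $y\in\mathcal B$, we get $\varphi(\hat y)\le\varphi(y)+CP(y)$, with $C$ independent of $y$ and $M$. For $M>C$, the minimality of $y$ forces $P(y)=0$, that is, $y\in X$.
\end{itemize}

For property 4, note that $q(y_{k+1})-q(y_k)\le\psi(y_k,y_{k+1})\le0$. Hence $\|y_k-y_0\|\le2\|\nabla q(y_0)\|/\mu$ for all $k$, and the same bound holds on the whole set $\{q\le q(y_0)\}$. The set $\{\psi(y_k,\cdot)\le0\}$ lies within distance $2\|\nabla q(y_k)\|/L$ of $y_k$. Thus $R$ and the coefficients of all $\varphi\in\Phi$ can be bounded by $2^{\operatorname{poly}(\mathcal L)}$, where $\mathcal L$ is the encoding length of the data, independently of $N$. By Cramer's rule, a bound of the same form holds for $\|A_S^+\|$ and, in the first case above, for $1/\operatorname{dist}(b,AS)$. We can therefore take $R$ and $M$ to be integers with $\operatorname{poly}(\mathcal L)$ bits.
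\end{proof}

\end{document}
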